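\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}
\bibpunct{(}{)}{;}{a}{,}{,}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\ci}[3]{#1 \indep #2 \mid #3}
\newcommand{\cd}[3]{#1 \not\indep #2 \mid #3}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
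\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\half}{\lfloor k/2 \rfloor}

\title{Learning Sparse Causal Models takes $N^{k/2+O(1)}$ Tests,\\
and Selection Bias Doubles the Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article determines, up to an additive constant in the exponent, how many independence tests are needed to learn the sound and complete causal model over $N$ variables with node degree at most $k$. With latent confounders the answer is $N^{k/2+O(1)}$. If selection bias may be present as well, it is $N^{k+O(1)}$. The upper bounds come from a deterministic algorithm and improve on the $N^{2(k+2)}$ tests of FCI+. The lower bounds hold for all adaptive, randomized algorithms, with no restriction on the conditioning sets.
\end{abstract}

\section{Introduction}

\citet{CMH13,CMH14} proved that a causal model with node degree at most $k$ can be learned from order $N^{2(k+2)}$ independence tests, despite latent variables and selection bias. As the goal for their FCI+ algorithm they named the cost of the PC algorithm \citep{SGS00}, which is order $N^{k+2}$ but does not handle hidden variables. This leaves two questions. How small can the exponent be made? And does it have to grow with $k$ at all?

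Without confounding it does not. In that case Markov blankets have at most $k^2$ nodes, so order $N^2$ tests suffice for every fixed $k$ \citep{MT99,AMGK21}. We answer both questions for models with confounding. For fixed $k \geq 6$ the worst-case number of tests is bounded as follows:

\begin{center}
\begin{tabular}{l|ccc}
 & FCI+ & Theorem \ref{thmUpper} & Theorem \ref{thmLower} \\ \hline
latent variables & $O(N^{2k+4})$ & $O(N^{\half+2})$ & $\Omega(N^{\half-1})$ \\
latent variables and selection bias & $O(N^{2k+4})$ & $O(N^{k+1})$ & $\Omega(N^{k-4})$
\end{tabular}
\end{center}

More generally, if selection bias produces at most $u$ undirected edges per node, then the optimal exponent is $\max(k/2,u)+O(1)$. In particular, no algorithm gets by with $f(k)N^{o(k)}$ tests once confounders are allowed, whatever the function $f$.

To our knowledge FCI+ has the best published bound in terms of $N$ and $k$, and no lower bound beyond order $N^2$ was known for fixed $k$. Later work uses other parameters. \citet{AMGK21} give nearly matching bounds that are exponential in the size of a district together with its parents, but this size can be $N$ already for $k=2$. For directed acyclic graphs (DAGs), \citet{ZSU24} and \citet{FZU26} prove lower bounds $2^{\Omega(s)}$, with $s$ the size of the largest undirected clique in the essential graph, and the latter give an algorithm with $N^{O(s)}$ tests.

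We build on two earlier ideas. One is the hierarchy of separating sets from FCI+. The other is to use independences to cut out ancestrally closed sets and to learn the graph from the top down, as \citet{SZU24} and \citet{FZU26} do for DAGs. In a DAG it is safe to condition on everything that has been learned so far. With confounders it is not, and \S\ref{secCapture}--\ref{secSearch} deal with this obstacle. In \S\ref{secLower} we show that its cost is unavoidable.

\section{Preliminaries}

\subsection{Terminology and learning task}

We follow \citet{RS02}. A \textit{mixed graph} $\M$ over a set $\bV$ of $N$ nodes has at most one edge per pair of nodes, of type $\rightarrow$, $\leftrightarrow$ or $-$. Sets of nodes are in boldface, and $\M[\bA]$ is the subgraph induced by $\bA$. We write $Pa(X)$, $Ch(X)$, $Sp(X)$ and $Ne(X)$ for the nodes $Y$ with $Y \rightarrow X$, $Y \leftarrow X$, $Y \leftrightarrow X$ and $Y - X$ respectively (parents, children, spouses, neighbours), and $Adj(X)$ for their union. Degree and distance refer to the skeleton. The ancestors $An(X)$ and descendants $De(X)$ include $X$. A node $X$ is \textit{anterior} to $Y$, written $X \in Ant(Y)$, if $X=Y$ or there is a path from $X$ to $Y$ on which every edge has a tail at the end nearer to $X$. These notions extend to sets by taking unions.

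The graph is \textit{ancestral} if an arrowhead at $X$ on an edge to $Y$ implies $X \notin Ant(Y)$, and no node has both an arrowhead and an undirected edge. A node with an arrowhead is then anterior only to its descendants.

A \textit{walk} is like a path, but may repeat nodes. An interior occurrence of a node on a walk is a \textit{collider} if both edges have an arrowhead there, and a \textit{noncollider} otherwise. A \textit{collider path} has no noncolliders. Nodes $X,Y \notin \bZ$ are \textit{separated} by $\bZ$, written $\ci{X}{Y}{\bZ}$, if every path between them has a noncollider in $\bZ$ or a collider outside $An(\bZ)$. Two sets are separated if all pairs from them are. An ancestral graph is \textit{maximal} (a MAG) if every nonadjacent pair has a separating set.

The independences among the observed variables of a faithful causal DAG with latent and selection variables are the separations of a MAG. Every MAG arises in this way, and selection variables are needed only for its undirected edges \citep[\S4, \S6--7]{RS02}.

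\begin{dfn}
For $0 \leq u \leq k$, a MAG is \textbf{$(k,u)$-sparse} if every node has at most $k$ edges, of which at most $u$ are undirected.
\end{dfn}

So $u=0$ covers models without selection bias, and $u=k$ puts no restriction on it. The learner knows $\bV$, $k$ and $u$. A \textit{test} asks an oracle whether $\ci{X}{Y}{\bZ}$ holds in the unknown $(k,u)$-sparse MAG $\M$. The target is the complete partial ancestral graph (PAG), which represents the Markov equivalence class of $\M$. Given the skeleton and one separating set for each nonadjacent pair, the orientation rules of \citet{Zhang08} produce the complete PAG in polynomial time and without further tests.

\subsection{Separation in ancestral graphs}

The lemmas in this subsection hold in every ancestral graph.

\begin{dfn}
A set $\bA$ is \textbf{closed} if $Ant(\bA)=\bA$. Its \textbf{augmented graph} $\G(\bA)$ is the undirected graph over $\bA$ that joins two nodes iff there is a collider path (possibly a single edge) between them in $\M[\bA]$.
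\end{dfn}

Unions and intersections of closed sets are closed. A \textit{district} of $\bA$ is a connected component, possibly a single node, of the bidirected part of $\M[\bA]$. A \textit{block} of $\bA$ is a district together with its parents, or a pair of nodes in $\bA$ joined by an undirected edge. Two nodes are adjacent in $\G(\bA)$ iff they share a block. A node of degree at most $k$ lies in at most $k+1$ blocks: that of its own district, and at most one for each child or neighbour.

We say that a walk between $X,Y \notin \bZ$ is \textit{connecting given $\bZ$} if it stays inside $Ant(\{X,Y\} \cup \bZ)$ and has no noncollider in $\bZ$.

\begin{lem} \label{lemSep}
For disjoint nodes and sets:
\begin{enumerate}
\item[(1)] $\ci{\bX}{\bY}{\bZ}$ iff every path from $\bX$ to $\bY$ in $\G(Ant(\bX \cup \bY \cup \bZ))$ meets $\bZ$;
\item[(2)] $\cd{X}{Y}{\bZ}$ iff there is a connecting walk between $X$ and $Y$ given $\bZ$;
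\item[(3)] nodes $X,Y$ in a closed set $\bA$ are adjacent in $\G(\bA)$ iff $\cd{X}{Y}{\bA \setminus \{X,Y\}}$;
\item[(4)] a noncollider $Z$ on a walk is anterior to an end of the walk, or to a collider $U \notin Ant(Z)$ on it.
\end{enumerate}
\begin{proof}
(1) is Theorem 3.18 in \citep{RS02}, and (3) is a special case.

(2) A path in the augmented graph that avoids $\bZ$ expands into a connecting walk. Conversely, cut a connecting walk at its noncolliders. The two ends of each piece share a block, so we obtain a walk in the augmented graph that avoids $\bZ$.

(4) Follow the walk from $Z$ along an edge with a tail at $Z$. A noncollider that is entered via an arrowhead or an undirected edge must be left via a tail. So $Z$ is anterior to every node up to the first collider or end. If this is a collider $U$, then $U$ is not anterior to the preceding node, and hence not to $Z$.
\end{proof}
\end{lem}

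By (3), the augmented graph of a closed set can be computed from fewer than $N^2$ tests. By (4), a walk without colliders stays anterior to its ends.

\begin{dfn}
The \textbf{boundary} of $X$ is $Bd(X) = Pa(X) \cup Ne(X)$. The \textbf{shadow} of $X$ is $Sh(X) = De(Ch(X) \cup Sp(X))$.
\end{dfn}

The boundary separates a node from everything else outside its shadow. For graphs without undirected edges this local Markov property appears in \citep{KT09}.

\begin{lem} \label{lemLocal}
For disjoint $X,Y,\bZ$:
\begin{enumerate}
\item[(1)] $\bV \setminus Sh(X)$ is closed and contains $Ant(X)$;
\item[(2)] if $Bd(X) \subseteq \bZ$ and $\bZ \cup \{Y\}$ is disjoint from $Sh(X)$, then $\ci{X}{Y}{\bZ}$;
\item[(3)] if $X \in Sh(Y)$ and $Y \in Sh(X)$, then in $\M[Ant(\{X,Y\})]$ all edge marks at $X$ and $Y$ are arrowheads.
\end{enumerate}
\begin{proof}
(1) Nodes in $Sh(X)$ have an arrowhead, so they are anterior only to their descendants, which are in $Sh(X)$. No child or spouse of $X$ is an ancestor of $X$, so $X \notin Sh(X)$.

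(2) By (1) a connecting walk avoids $Sh(X)$. Its second node is therefore in $Bd(X)$, and is a noncollider in $\bZ$, which is impossible.

(3) Both nodes have an arrowhead, so they have no neighbours. By (1) neither is anterior to the other, so neither has a child in $Ant(\{X,Y\})$.
\end{proof}
\end{lem}

Finally we need the familiar fact that minimal separating sets consist of anterior nodes \citep{SMR99,CH11}, in a form that requires only single node deletions \citep[cf.][]{TPP98}.

\begin{lem} \label{lemMinimal}
If $\ci{X}{Y}{\bZ}$, and this fails on deleting any single node from $\bZ$, then $\bZ \subseteq Ant(\{X,Y\})$.
\begin{proof}
Otherwise take $Z \in \bZ \setminus Ant(\{X,Y\})$ with $|Ant(Z)|$ maximal. There is a connecting walk given $\bZ \setminus \{Z\}$. It is not connecting given $\bZ$, so it has $Z$ as a noncollider. By Lemma \ref{lemSep}-(4), $Z$ is anterior to a collider $U \notin Ant(Z)$ on the walk. As $U \notin Ant(\{X,Y\})$, it is anterior to some $Z' \in \bZ$. Then $Z' \notin Ant(\{X,Y\})$ and $Ant(Z') \supsetneq Ant(Z)$, a contradiction.
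\end{proof}
\end{lem}

Any separating set can be reduced to such a set with $O(N^2)$ tests.

\section{Boundaries and closed sets}

Throughout this section $\M$ is a $(k,u)$-sparse MAG, and
\[ t = \max\{\half,\ \min(u,k-1)\}, \qquad b = 2(k+1)^4. \]
We first show that it is enough to confine each boundary to a set of bounded size. We then show how to do so without ever enumerating more than $t$ nodes from a large set at once.

\subsection{Building separating sets from boundaries}

Lemma 7 in \citep{CMH14} builds a separating set for $X$ and $Y$ starting from all their adjacent ancestors. These include spouses of $X$ that are ancestors of $Y$, which our search does not provide. The next lemma shows that the two boundaries already suffice. Its proof adapts the idea of merging treks into bidirected edges from the same article.

\begin{lem} \label{lemHie}
Let $X$ and $Y$ be nonadjacent, let $\bA = Ant(\{X,Y\})$, and let
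\[ \{X,Y\} \cup Bd(X) \cup Bd(Y) \subseteq \bQ \subseteq \bA. \]
Suppose that every nonadjacent pair $\{U,U'\} \subseteq \bQ$ with $Ant(\{U,U'\}) \neq \bA$ is separated by a subset of $\bQ$. Then $\ci{X}{Y}{\bQ \setminus \{X,Y\}}$.
\begin{proof}
If $Y \notin Sh(X)$, then $\bA$ is disjoint from $Sh(X)$ and Lemma \ref{lemLocal}-(2) applies. The same holds with $X$ and $Y$ exchanged. So by Lemma \ref{lemLocal}-(3) we may assume that all marks at $X$ and $Y$ in $\M[\bA]$ are arrowheads. Neither is then anterior to another node of $\bA$, so the hypothesis covers every nonadjacent pair in $\bQ$ other than $\{X,Y\}$.

Call distinct $U,U' \in \bQ$ \textit{linked} if there is a walk between them inside $Ant(\{U,U'\})$ that has arrowheads at both ends and no noncollider in $\bQ$. By Lemma \ref{lemSep}-(2), no subset of $\bQ$ separates a linked pair. Hence every linked pair other than $\{X,Y\}$ is adjacent in $\M$. Now suppose that $\cd{X}{Y}{\bQ \setminus \{X,Y\}}$.

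\textit{Step 1: obtain a sequence of linked nodes.}
Take a shortest connecting walk. It lies in $\bA$ and visits $X$ and $Y$ only at its ends, so it has no noncollider in $\bQ$. Its first and last edge are bidirected, since a parent of $X$ or $Y$ next to that end would be a noncollider in $\bQ$. The walk has at least two edges. It therefore has a collider, for otherwise all edges after the first would be directed towards $Y$.

A collider $U \notin \bQ$ has a directed path to $X$ or $Y$. This path passes through $Bd(X) \cup Bd(Y)$, and its first node $Q$ in $\bQ$ differs from $X$ and $Y$. Replace $U$ by the detour $U \rightarrow \cdots \rightarrow Q \leftarrow \cdots \leftarrow U$. After these replacements all colliders are in $\bQ \setminus \{X,Y\}$, there is at least one, and still no noncollider is in $\bQ$. Cut the walk at its colliders. By Lemma \ref{lemSep}-(4), the ends of each piece are equal or linked. Dropping the stretches between repeated nodes leaves a sequence $X=Q_0,Q_1,\dots,Q_r=Y$ of distinct, successively linked nodes with $r \geq 2$. Among all such sequences choose one with $r \geq 2$ minimal. It is a path in $\M[\bA]$.

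\textit{Step 2: no interior $Q_i$ is anterior to $Q_{i-1}$ or $Q_{i+1}$.}
Suppose it is. If $r \geq 3$, join the two linking walks at $Q_i$. The result lies in $Ant(\{Q_{i-1},Q_{i+1}\})$ and has a collider at the junction. So it links $Q_{i-1}$ to $Q_{i+1}$, contrary to the minimality of $r$. If $r=2$, assume by symmetry that $Q_1 \in Ant(X)$. The walk linking $X$ to $Q_1$ then lies in $Ant(X)$. Its first edge has a tail at the second node, which is thus in $Bd(X) \subseteq \bQ$. This node is either a noncollider in $\bQ$ or an end without an arrowhead, and both are excluded.

\textit{Step 3: contradict maximality.}
By Step 2, $Q_0,\dots,Q_r$ is a collider path inside $Ant(\{X,Y\})$. It is connecting given every set, which is impossible for a nonadjacent pair in a MAG.
\end{proof}
\end{lem}

\begin{dfn}
A closed set $\bB$ is \textbf{solved} if a separating set $Sep(X,Y) \subseteq Ant(\{X,Y\})$ has been stored for every nonadjacent pair in $\bB$. As in FCI+, the \textbf{hierarchy} $HIE(\bX)$ is the smallest superset of $\bX$ that contains the stored set, if any, of each of its pairs.
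\end{dfn}

Note that for a solved set the skeleton of $\M[\bB]$ is known.

\begin{lem} \label{lemSolve}
Let $\bB \subseteq \bB'$ be closed, with $\bB$ solved. Suppose that for each $X \in \bB'$ we know a set $Cand(X) \supseteq Bd(X)$ of at most $k^2$ nodes. Then $\bB'$ can be solved with $2^{O(k^2)}N^2$ tests for each pair that lies in $\bB'$ but not in $\bB$.
\begin{proof}
Make $N$ passes over these pairs. For a pair $\{X,Y\}$ with no stored set, and for each $\bP \subseteq Cand(X) \cup Cand(Y)$, test whether $HIE(\{X,Y\} \cup \bP) \setminus \{X,Y\}$ separates it. At the first success, reduce the set as in Lemma \ref{lemMinimal} and store it. This takes at most $4^{k^2}N + O(N^2)$ tests per pair.

All stored sets are anterior to their pairs. So for $\bP = Bd(X) \cup Bd(Y)$ the hierarchy lies in $Ant(\{X,Y\})$. By Lemma \ref{lemHie} and induction on $j$, after pass $j$ every nonadjacent pair in $\bB'$ with $|Ant(\{X,Y\})| \leq j$ has a stored set.
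\end{proof}
\end{lem}

\subsection{Capturing a boundary} \label{secCapture}

\begin{dfn}
To \textbf{probe} $(X,\bP)$ is to test $\ci{X}{Y}{\bP}$ for all $Y \notin \bP \cup \{X\}$, and to add the independences found to a list $\I$. Statements in $\I$ are read symmetrically in $X$ and $Y$. A node $X$ is \textbf{captured} once $(X,Bd(X))$ has been probed.
\end{dfn}

The algorithm does not need to know which nodes are captured. The notion only serves to measure progress.

There are two ways to find the parents that a node has in a solved set. We can enumerate them. Or we can enumerate its spouses in that set, discard their descendants, and condition on all that remains. For the second way we need to know the descendants. The equivalence class does not determine them, but it leaves only $2^k$ options per node.

For a solved set $\bB$, a node $S \in \bB$ and $\bK \subseteq Adj(S) \cap \bB$, let $Reach(S,\bK)$ consist of $S$ and all nodes on walks $S=X_0,X_1,\dots,X_m$ in $\M[\bB]$ with the following properties: $X_1 \in \bK$, and for $0<i<m$ the nodes $X_{i-1},X_{i+1}$ are distinct and nonadjacent with $X_i \in Sep(X_{i-1},X_{i+1})$. A search over ordered edges computes this set without any tests.

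\begin{lem} \label{lemReach}
If $\bB$ is solved and $S \in \bB$, then $Reach(S,Ch(S) \cap \bB) = De(S) \cap \bB$.
\begin{proof}
The middle node of an unshielded triple is in every separating set of the outer nodes if it is a noncollider, and in none if it is a collider. So the walks above have no colliders. As they start with $S \rightarrow X_1$, they are directed. Conversely, a shortest directed path from $S$ to a node in $\bB$ lies in $\bB$. Its triples are unshielded, because an edge between $X_{i-1}$ and its descendant $X_{i+1}$ would be $X_{i-1} \rightarrow X_{i+1}$. Hence it is one of the walks above.
\end{proof}
\end{lem}

The search proceeds in rounds. In each round we have a solved set $\bB$ and a closed set $\bD$, and we put $\bC = \bD \setminus \bB$ and $\G = \G(\bD)$. The \textit{core} $\bW$ is the largest subset of $\bC$ in which every node is $\G$-adjacent to at least $b$ other nodes of the subset. It may be empty, and is found by repeatedly deleting nodes of smaller degree.

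For $X \in \bC$, let $\bL(X)$ be the set of nodes in $\bC \setminus \bW$ that are $\G$-adjacent to $X$. If a block has more than $b$ nodes in $\bC$, then all of these are in $\bW$. Therefore $|\bL(X)| \leq (k+1)b$. Moreover $Bd(X) \subseteq \bD$ is $\G$-adjacent to $X$, so that $Bd(X) \subseteq \bL(X) \cup \bW \cup \bB$.

\begin{dfn}
To \textbf{scan} $X \in \bC$, do the following for all $\bL \subseteq \bL(X)$ with $|\bL| \leq k$ and all $\bT \subseteq (\bW \cup \bB) \setminus \{X\}$ with $|\bT| \leq t$:
\begin{enumerate}
\item[(i)] probe $(X,\bL \cup \bT)$;
\item[(ii)] for every choice of sets $\bK_S \subseteq Adj(S) \cap \bB$, one for each $S \in \bT \cap \bB$, form
\[ \bZ = \bL \cup (\bT \cap \bW) \cup \Big(\bB \setminus \bigcup_{S \in \bT \cap \bB} Reach(S,\bK_S)\Big), \]
compute $\bP = \{Z \in \bZ : \cd{X}{Z}{\bZ \setminus \{Z\}}\}$, and probe $(X,\bP)$.
\end{enumerate}
The \textbf{cost} of $X$ is $c(X) = |Bd(X) \cap \bW| + \min\{|Bd(X) \cap \bB|,\ |Sp(X) \cap \bB|\}$.
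\end{dfn}

\begin{lem} \label{lemScan}
A scan of $X$ takes $2^{O(k^2)}N^{t+1}$ tests. If $c(X) \leq t$, then it captures $X$.
\begin{proof}
There are $k^{O(k)}$ sets $\bL$, at most $N^t$ sets $\bT$, and at most $2^{kt}$ choices of the $\bK_S$. Each combination takes $O(N)$ tests.

Take $\bL = Bd(X) \cap \bL(X)$. If the minimum in $c(X)$ is attained by its first term, then (i) captures $X$ for $\bT = Bd(X) \cap (\bW \cup \bB)$.

Otherwise take $\bT = (Bd(X) \cap \bW) \cup (Sp(X) \cap \bB)$ and $\bK_S = Ch(S) \cap \bB$. As $\bB$ is closed and $X \notin \bB$, no child of $X$ has a descendant in $\bB$, and a spouse with a descendant in $\bB$ is itself in $\bB$. So by Lemma \ref{lemReach} the nodes removed from $\bB$ in (ii) are exactly $Sh(X) \cap \bB$. Thus $\bZ$ contains $Bd(X)$ and is disjoint from $Sh(X)$. By Lemma \ref{lemLocal}-(2), no node of $\bZ \setminus Bd(X)$ enters $\bP$. All nodes of $Bd(X)$ do, since they are adjacent to $X$. Hence $\bP = Bd(X)$.
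\end{proof}
\end{lem}

The exponent $k/2$ comes from the next lemma. A directed edge contributes to the boundary of only one of its ends, whereas an undirected edge contributes to both.

\begin{lem} \label{lemCheap}
At least $|\bW|/(k+1)$ nodes in $\bW$ have cost at most $t$. If $\bW = \varnothing$, then all nodes in $\bC$ have cost at most $t$.
\begin{proof}
The second claim holds because $Bd(X)$ and $Sp(X)$ are disjoint, so the minimum in $c(X)$ is at most $\half$.

If $X \in \bW$ has an undirected edge, then it has no parents or spouses. It does have a child, for otherwise its degree in $\G$ would be at most $k<b$. So $c(X) \leq |Ne(X)| \leq \min(u,k-1) \leq t$.

Every other $X \in \bW$ satisfies $c(X) \leq c'(X)$, where $c'(X) = |Pa(X) \cap \bW| + \frac12 |Adj(X) \cap \bB|$. In the sum of $c'$ over $\bW$, an edge inside $\bW$ counts at most $1$ and an edge between $\bW$ and $\bB$ counts $\frac12$. The sum is therefore at most $k|\bW|/2$. A node of cost above $t$ has $c'(X) \geq \half+1 \geq (k+1)/2$, so there are at most $k|\bW|/(k+1)$ such nodes.
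\end{proof}
\end{lem}

\subsection{Shrinking the closed sets}

It remains to ensure that a scan of the core captures \textit{new} nodes. For this we compare the recorded independences with the augmented graph.

\begin{dfn}
A \textbf{conflict} is a statement $\ci{X}{Y}{\bP}$ in $\I$, with $X \in \bC$ and $\{Y\} \cup \bP \subseteq \bD$, such that some path from $X$ to $Y$ in $\G(\bD)$ avoids $\bP$.
\end{dfn}

A conflict reveals that some node of $\bD$ is not anterior to $X$.

\begin{lem} \label{lemRefine}
Given a conflict $\ci{X}{Y}{\bP}$, we can find with $O(N^2)$ tests a closed set $\bA$ such that $X \in \bA$ and $\bD \nsubseteq \bA$.
\begin{proof}
Let $\bR$ consist of $X$ and the nodes in $\bD \setminus \bP$ that depend on $X$ given $\bP$. Let $\bR' = \bD \setminus (\bR \cup \bP)$, so $Y \in \bR'$. The set $\bR \cup \bR' \cup \bP = \bD$ is closed, and so Lemma \ref{lemSep}-(1) gives $\cd{\bR}{\bR'}{\bP}$. By testing all pairs we find $U_0 \in \bR$ and $Y' \in \bR'$ with $\cd{U_0}{Y'}{\bP}$. Here $U_0 \neq X$, as $\ci{X}{Y'}{\bP}$. Now compute
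\[ \bE = \{U \in \bV \setminus (\bP \cup \{X,Y'\}) : \cd{U}{X}{\bP} \text{ and } \cd{U}{Y'}{\bP}\}, \]
and put $\bA = \bV \setminus \bE$. Then $X \in \bA$ and $U_0 \in \bD \setminus \bA$.

To see that $\bA$ is closed, let $U \in \bE$, and take connecting walks given $\bP$ from $X$ to $U$ and from $Y'$ to $U$. If $U$ were in $Ant(\{X,Y'\} \cup \bP)$, they would combine into a connecting walk between $X$ and $Y'$. So it is not, and any child or neighbour $U'$ of $U$ lies outside $\{X,Y'\} \cup \bP$. Since $U \notin \bP$ and $Ant(U) \subseteq Ant(U')$, both walks extend to connecting walks ending in $U'$. Hence $U' \in \bE$, and no node of $\bE$ is anterior to a node of $\bA$.
\end{proof}
\end{lem}

In the absence of conflicts, few captured nodes can share a block.

\begin{lem} \label{lemNear}
Suppose there is no conflict. If $X \in \bC$ and $Y \in \bD$ are captured and $\G$-adjacent, then they are at distance at most $2$ in $\M$.
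\begin{proof}
Suppose their distance is larger. If $X \notin Sh(Y)$, then $\ci{X}{Y}{Bd(Y)}$ by Lemma \ref{lemLocal}. This statement is in $\I$ because $Y$ is captured. The edge between $X$ and $Y$ in $\G$ makes it a conflict.

If $X \in Sh(Y)$, then some child or spouse $U$ of $Y$ is an ancestor of $X$. Thus $U \in \bD$ and $U \notin Sh(X)$. By the distance assumption, neither $U$ nor $Y$ is in $\{X\} \cup Bd(X)$. So $\ci{X}{U}{Bd(X)}$, and this statement is in $\I$ because $X$ is captured. The path $X,Y,U$ in $\G$ makes it a conflict.
\end{proof}
\end{lem}

\begin{lem} \label{lemProgress}
If there is no conflict, then scanning all nodes in $\bW$ captures at least $|\bW|/(2k+2)$ nodes that were not captured before.
\begin{proof}
At most $k^2$ other nodes are within distance $2$ of a given node. So by Lemma \ref{lemNear} each block contains at most $k^2+1$ captured nodes of $\bC$. Each node is then $\G$-adjacent to at most $(k+1)(k^2+1) \leq (k+1)^3$ of them.

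Let $\bW_0$ be the nodes of $\bW$ that are captured before the scans. Counting $\G$-adjacent pairs in $\bW_0 \times \bW$ in two ways gives $b|\bW_0| \leq (k+1)^3|\bW|$, so $|\bW_0| \leq |\bW|/(2k+2)$. By Lemmas \ref{lemScan} and \ref{lemCheap}, at least $|\bW|/(k+1)$ nodes of $\bW$ are captured afterwards.
\end{proof}
\end{lem}

In words: a fixed fraction of all scanned nodes is captured for the first time, even though we cannot tell which ones.

\subsection{Putting the search together} \label{secSearch}

Algorithm \ref{algMain} keeps for each node $X$ a closed set $\bD(X)$ that contains it. It always works on a smallest such set among the nodes outside $\bB$.

\begin{algorithm}[ht]
\caption{Learning a $(k,u)$-sparse causal model} \label{algMain}
\begin{algorithmic}[1]
\State $\bB \gets \varnothing$; \ $\I \gets \varnothing$; \ $\bD(X) \gets \bV$ for all $X$
\While{$\bB \neq \bV$}
  \State let $\bD$ be a set $\bD(X)$ of minimum size with $X \notin \bB$
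  \State $\bC \gets \bD \setminus \bB$; \ compute $\G = \G(\bD)$ and the core $\bW$
  \If{all nodes in $\bC$ have degree at most $k^2$ in $\G$} \Comment{settle round}
    \State for each $X \in \bC$, let $Cand(X)$ be the nodes $\G$-adjacent to $X$
    \State probe $(X,\bP)$ for all $X \in \bC$ and $\bP \subseteq Cand(X)$
    \State solve $\bB \cup \bC$ by Lemma \ref{lemSolve}; \ $\bB \gets \bB \cup \bC$
  \ElsIf{there is a conflict} \Comment{shrink round}
    \State find $\bA$ by Lemma \ref{lemRefine}; \ $\bD(U) \gets \bD(U) \cap \bA$ for all $U \in \bA$
  \ElsIf{$\bW \neq \varnothing$} \Comment{core round}
    \State scan all nodes in $\bW$
  \Else \Comment{full round}
    \State scan all nodes in $\bC$
  \EndIf
\EndWhile
\State apply the orientation rules of \citet{Zhang08} and return the PAG
\end{algorithmic}
\end{algorithm}

This brings us to the first main result.

\begin{thm} \label{thmUpper}
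Let $k \geq 4$ and $t = \max\{\half, \min(u,k-1)\}$. For every $(k,u)$-sparse MAG over $N$ nodes, Algorithm \ref{algMain} returns the sound and complete PAG after at most $2^{O(k^2)}N^{t+2}$ independence tests, in time $2^{O(k^2)}N^{t+O(1)}$. For fixed $k$ this is order $N^{\half+2}$ tests with latent variables, and order $N^{k+1}$ with latent variables and selection bias.
\begin{proof}
\textit{Step 1: invariants.}
At the start of each round:
\begin{enumerate}
\item[(a)] each $\bD(X)$ is closed and contains $X$, and $U \in \bD(X)$ implies $\bD(U) \subseteq \bD(X)$;
\item[(b)] $\bB$ is closed and solved, and each $X \in \bB$ is captured and has $Cand(X) \supseteq Bd(X)$ of size at most $k^2$.
\end{enumerate}
Property (a) holds because $\bD(X)$ is the intersection of $\bV$ and all sets $\bA$ found so far that contain $X$. Property (b) is preserved by a settle round, since $\bB \cup \bC = \bB \cup \bD$ is closed and all nodes of $Bd(X)$ are $\G$-adjacent to $X$. So the lemmas above apply in each round, and on termination the output is correct. By (a) and the minimality of $\bD$, we also have $\bD(X) = \bD$ for all $X \in \bC$.

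\textit{Step 2: counting rounds and scans.}
There are at most $N$ settle rounds. A shrink round strictly reduces $\bD(X)$ for the node $X \in \bC$ in the conflict, so there are at most $N^2$ of these. By Lemma \ref{lemProgress}, all core rounds together contain at most $(2k+2)N$ scans.

After a full round all nodes of $\bD$ are captured, by (b) and Lemmas \ref{lemScan} and \ref{lemCheap}. Suppose a node $X \in \bC$ also belongs to the set $\bC'$ of a later round. That round works on $\bD' = \bD(X) \subseteq \bD$, in which all nodes are captured. If it has no conflict, then by Lemma \ref{lemNear} all nodes of $\bC'$ have degree at most $k^2$ in $\G(\bD')$. So it is a settle round or a shrink round. Each node is therefore scanned in at most one full round.

In total there are at most $(2k+3)N$ scans. Every core round and every full round contains a scan, so the algorithm terminates after $O(N^2+kN)$ rounds.

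\textit{Step 3: counting tests.}
The scans take $2^{O(k^2)}N^{t+2}$ tests by Lemma \ref{lemScan}. Computing $\G$ and applying Lemma \ref{lemRefine} take $O(N^2)$ tests per round. The probes in settle rounds take at most $2^{k^2}N$ tests per node. Each pair of nodes is handled in one application of Lemma \ref{lemSolve}. These remaining contributions add up to $2^{O(k^2)}N^4$, and $t \geq 2$.

All other work, including checking each statement in $\I$ for a conflict in each round, takes time $2^{O(k^2)}N^{t+O(1)}$.
\end{proof}
\end{thm}

\section{Hiding the independences} \label{secLower}

We now construct sparse MAGs in which it is hard to find even a single independence. A highly connected \textit{base} defeats small conditioning sets, which are unlikely to block all paths through it. Below the base we place a confounded \textit{veil} that defeats large conditioning sets, which are likely to open a collider path between every pair of nodes.

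\subsection{Building the base and the veil}

Fix $d \geq 2$, and let $n$ be a large multiple of $d+1$.

The base has $3n(d-1)$ nodes, arranged in layers of $d+1$. Write $(j,a)$ for node $a$ in layer $j$. There are two versions:
\begin{itemize}
\item \textit{directed:} $(1,a) \rightarrow (1,a')$ for $a<a'$, and $(j,a) \rightarrow (j+1,a')$ for $a \neq a'$;
\item \textit{undirected:} $(j,a) - (j,a')$ for $a \neq a'$, and $(j,a) - (j+1,a)$.
\end{itemize}

The veil has nodes $V_1,\dots,V_{6n}$. The first $3n$ form the \textit{spine}, and the others are \textit{pendants}. Its edges are
\begin{align*}
V_i &\rightarrow V_{i+3} && (1 \leq i \leq 6n-3), \\
V_i &\leftrightarrow V_{i+1} && (1 \leq i < 3n), \\
V_i &\leftrightarrow V_{3n+i-1} && (2 \leq i \leq 3n), \qquad \text{and} \quad V_1 \leftrightarrow V_{6n}.
\end{align*}
So the veil consists of three directed \textit{chains}, one for each residue modulo $3$. Each chain has $n$ spine nodes followed by $n$ pendants. Each pendant has exactly one spouse, which is on the spine.

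To join the two parts, list the base layer by layer and split the list into $3n$ groups of $d-1$ nodes. The nodes of group $i$ become parents of both $V_i$ and $V_{3n+i}$. Finally, take three distinct nodes of the last layer and make them a parent of $V_1$, $V_2$ and $V_3$ respectively. For large $n$ these three edges are new. Every veil node now has $d$ parents: one group and one further node.

Call the resulting graphs $\M_d^{\rightarrow}$ and $\M_d^{-}$. Both have $N = 3n(d+1)$ nodes.

\begin{lem} \label{lemMAG}
The graph $\M_d^{\rightarrow}$ is a $(2d+2,0)$-sparse MAG, and $\M_d^{-}$ is a $(d+4,d+2)$-sparse MAG.
\begin{proof}
A veil node has $d$ parents, at most one child and at most three spouses, so its degree is at most $d+4 \leq 2d+2$. Inside the base the degree is at most $2d$ in the directed version and $d+2$ in the undirected version, and it is at least one lower in the last layer. Each base node has two children in the veil, except that three nodes of the last layer have three. This gives the degree bounds.

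There are no directed cycles, and the undirected base has no arrowheads. Bidirected edges join different chains, and no directed path leads from one chain to another. So both graphs are ancestral.

For maximality, let $X$ and $Y$ be nonadjacent and put $\bA = Ant(\{X,Y\})$. If one is outside the shadow of the other, then a boundary separates them by Lemma \ref{lemLocal}. Otherwise we show that $\bA \setminus \{X,Y\}$ separates them. If it does not, there is a collider path between them in $\M[\bA]$, and by Lemma \ref{lemLocal}-(3) all its edges are bidirected. It has at least three edges, since a common spouse of $X$ and $Y$ is not in $\bA$. All its nodes are veil nodes anterior to $X$ or $Y$, so they lie in at most two chains.

An edge of this path that is neither the first nor the last joins two nodes with at least two spouses each. It is therefore a spine edge $V_i \leftrightarrow V_{i+1}$. But all other spouses of $V_i$ have index congruent to $i-1$ modulo $3$. The path thus meets all three chains, a contradiction.
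\end{proof}
\end{lem}

\subsection{Identifying the successful tests}

Call a set of $d+1$ nodes a \textit{cluster} if they all lie within distance $5$ of a common node. For fixed $d$ there are $O(N)$ clusters. An independence requires two things at once.

\begin{lem} \label{lemTwo}
If $\ci{X}{Y}{\bZ}$ in $\M_d^{\rightarrow}$ or in $\M_d^{-}$, then
\begin{enumerate}
\item[(1)] one of the three chains has no pendant in $\bZ$, and
\item[(2)] $\{X,Y\} \cup \bZ$ contains a cluster.
\end{enumerate}
\begin{proof}
(1) If each chain has a pendant in $\bZ$, then the whole spine is in $An(\bZ)$. Every node is on the spine or has an edge with an arrowhead at a spine node. So there is a collider path between $X$ and $Y$ whose interior lies on the spine, and this path is connecting.

(2) Suppose that $\{X,Y\} \cup \bZ$ contains no cluster. We construct a walk between $X$ and $Y$ that has no colliders and avoids $\bZ$. By Lemma \ref{lemSep} this contradicts the independence.

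In both versions, a node in layer $j+1$ is within distance $3$ of all nodes in layers $j$ and $j+1$. For the directed base this uses $d+1 \geq 3$. Writing $z_j$ for the number of nodes of $\bZ$ in layer $j$, we conclude that $z_j + z_{j+1} \leq d$ for all $j$.

\textit{Step 1: connect $X$ and $Y$ to the base.}
We claim that some base node $X'$ has a directed path to $X$, of length at most $2$, that avoids $\bZ$. If $X$ is in the base, take $X'=X$. Otherwise the $d$ parents of $X$ are not all in $\bZ$, as they form a cluster with $X$. If a parent outside $\bZ$ is in the base, we are done. If not, then the $d-1$ group parents of $X$ are in $\bZ$, and its predecessor in the chain is not. Any group parent $X'$ of this predecessor belongs to a different group. It forms a cluster with $X$ and the group parents of $X$, so $X' \notin \bZ$. This proves the claim. Choose $Y'$ for $Y$ in the same way.

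\textit{Step 2: the undirected base.}
Each layer is a clique. At least one of the $d+1$ disjoint edges between two successive layers avoids $\bZ$. So an undirected path that avoids $\bZ$ joins $X'$ to $Y'$, and with Step 1 this gives the required walk.

\textit{Step 3: the directed base.}
Let $R$ be the first node of layer $1$ outside $\bZ$. Call a node \textit{reached} if it has a directed path from $R$ that avoids $\bZ$. We show by induction that each layer $j$ satisfies one of the following:
\begin{enumerate}
\item[(a)] all its nodes outside $\bZ$ are reached;
\item[(b)] $z_{j-1} = d$, $z_j = 0$, and at least $d$ of its nodes are reached.
\end{enumerate}
Layer $1$ satisfies (a). If $z_j < d$, then in either case layer $j$ has at least two reached nodes. Each node of layer $j+1$ is a child of one of them, so layer $j+1$ satisfies (a). If $z_j = d$, then layer $j$ satisfies (a) and has one reached node. As $z_{j+1} = 0$, the $d$ children of that node in layer $j+1$ are reached, so layer $j+1$ satisfies (b).

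The layer preceding that of $X'$, if there is one, lies within distance $5$ of $X$. It therefore has fewer than $d$ nodes in $\bZ$. So the layer of $X'$ satisfies (a), and $X'$ is reached. The same holds for $Y'$. This gives the required walk $X \leftarrow \cdots \leftarrow R \rightarrow \cdots \rightarrow Y$.
\end{proof}
\end{lem}

When the nodes are labelled at random, condition (1) is unlikely for large conditioning sets and condition (2) is unlikely for small ones.

\begin{lem} \label{lemRare}
Assign the $N$ variable names to the nodes of $\M_d^{\rightarrow}$ or $\M_d^{-}$ by a uniformly random bijection. There is a constant $\kappa_d$ such that every fixed test $(X,Y,\bZ)$ returns `independent' with probability at most $\kappa_d N^{-d}$.
\begin{proof}
Let $s = |\bZ|$, and fix a cluster and a chain. The probability that all nodes of the cluster receive names from $\{X,Y\} \cup \bZ$ is at most $((s+2)/N)^{d+1}$.

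Given the names of the cluster, at least $s-d-1$ names from $\bZ$ remain. They are placed uniformly on the other $N-d-1$ nodes, of which at least $n-d-1$ are pendants of the chosen chain. For $n \geq 2(d+1)$ this is a fraction of at least $\gamma = 1/(6d+6)$. So all these names miss the pendants of the chain with probability at most $(1-\gamma)^{s-d-1}$. For $s \leq d+1$ this bound holds trivially.

By Lemma \ref{lemTwo} and a union bound over clusters and chains, the probability of an independence is at most
\[ O(N) \cdot N^{-(d+1)} \cdot (s+2)^{d+1}(1-\gamma)^{s-d-1}. \]
The product of the last two factors is bounded uniformly in $s$.
\end{proof}
\end{lem}

The second main result follows.

\begin{thm} \label{thmLower}
Fix $k \geq 6$ and $0 \leq u \leq k$, and let $d = \max\{\half-1, \min(u-2,k-4)\}$. Suppose an adaptive, randomized algorithm makes at most $q$ tests, and returns the skeleton of each $(k,u)$-sparse MAG over $N$ nodes with probability at least $1/2$. Then $q = \Omega(N^d)$. In particular, order $N^{\half-1}$ tests are necessary with latent variables, and order $N^{k-4}$ with latent variables and selection bias.
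\begin{proof}
We have $d \geq 2$. If $d = \half-1$ take $\M_d^{\rightarrow}$, and otherwise take $\M_d^{-}$. By Lemma \ref{lemMAG} this is a $(k,u)$-sparse MAG. We may assume that $N = 3n(d+1)$ with $n$ a multiple of $d+1$. For other $N$, add fewer than $3(d+1)^2$ isolated nodes with fixed names, which provide no information about the rest.

Label the graph at random as in Lemma \ref{lemRare}, and fix the random choices of the algorithm. Consider the run in which every answer is `dependent', cut off after $q$ tests if necessary. Its tests and its output, if any, do not depend on the labelling. By Lemma \ref{lemRare}, the actual run deviates from it with probability at most $q\kappa_d N^{-d}$.

A fixed output equals the true skeleton with probability at most $k/(N-1)$: it must contain an edge, and a given pair of names is adjacent with at most that probability. Averaging over the random choices of the algorithm gives
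\[ \tfrac12 \leq q\kappa_d N^{-d} + \frac{k}{N-1}, \]
and so $q = \Omega(N^d)$.
\end{proof}
\end{thm}

Note that the hard instances have at most three spouses per node. The bound also holds for tests between sets of variables, since an independence between two sets implies one between any two fixed members.

\section{Discussion}

Theorems \ref{thmUpper} and \ref{thmLower} show that learning a $(k,u)$-sparse causal model takes $N^{\max(k/2,u)+O(1)}$ independence tests in the worst case. The two kinds of hidden variable play different roles. If there are no bidirected edges, then selection bias leaves the number of tests quadratic, because $\G(\bV)$ has degree at most $k^2$ and every nonadjacent pair is separated by a boundary. Confounding alone raises the exponent to about $k/2$. Adding selection bias to confounding changes the leading term only when a node can have more than $k/2$ undirected edges, and it can at most double it.

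The additive constant in the exponent remains open. Our bounds differ by a factor $N^3$ without selection bias and by at most $N^5$ in general.

The results concern an exact independence oracle. Algorithm \ref{algMain} conditions on large sets and has a constant of $2^{O(k^2)}$, so it is not intended for finite samples in its present form. The lower bound applies to every method that sees the data only through independence tests. It does not rule out faster methods that exploit parametric assumptions or interventions.

\end{document}
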